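# On the Cost of the Pilot in Generalized Reflection Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized reflection estimator of Karunamuni and Alberts corrects a kernel density estimator at the endpoint 0 by cubic transformations that involve $d=f'(0)/f(0)$. When $d$ is known, it has bias $O(h^2)$ and the variance of ordinary reflection. We determine how much of this survives when $d$ is replaced by a pilot, meaning one arbitrary statistic bounded by $o(1/h)$. The bandwidth is $h=n^{-1/5}$, the density is positive and twice continuously differentiable near 0, and no uniformity in $f$ is assumed. For pilots that use only the data in $[0,Lh]$, $L>2$, we find all the asymptotic variance bounds that can hold, together with $O(h^2)$ bias, for every such $f$. With the Epanechnikov kernel, the variance can be kept at or below that of reflection throughout the boundary region if and only if $L\ge 4.18\ldots$, a root of an explicit quartic. Equality with the reflection variance throughout this region, which the published theorem asserts, is more restrictive. No pilot combines it with $O(h^2)$ bias for every such $f$, whatever data the pilot uses. We characterize the sets of pairs $(f(0),d)$ on which this can be done. Their largest Hausdorff dimension is $3/2$.

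**Keywords:** Boundary correction; Density estimation; Lower bound; Reflection; Superefficiency.

**AMS Subject Classification:** Primary: 62G07; Secondary: 62G20, 28A78

## 1 Introduction

Suppose that $X_1,\ldots,X_n$ are drawn independently from a density $f$ on $[0,\infty)$ with $f(0)>0$. Reflecting the sample about 0 makes the kernel estimator of $f$ consistent near the endpoint. Its variance is small, but its bias is of order $h$ unless $f'(0)=0$. To remove this bias, Karunamuni and Alberts (2005), extending Zhang et al. (1999), introduced the non-negative estimators

$$\frac1{nh}\sum_{i=1}^n\left\{K\left(\frac{x+g_1(X_i)}h\right)+K\left(\frac{x-g_2(X_i)}h\right)\right\}.\tag{1.1}$$

The transformations $g_1,g_2$ involve $d=f'(0)/f(0)$, which is replaced by a pilot estimate $\hat d$. Their main theorem states that, for $f$ twice continuously differentiable near 0, the bias becomes $O(h^2)$ while the leading variance term remains that of ordinary reflection. A variant due to Karunamuni and Zhang (2008) is used for auction data (Hickman and Hubbard, 2015).

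Three lines of work bear on this statement.

(i) *The size of the pilot error.* Pinkse and Schurter (2019, Section 4.3.2) pointed out a problem with the narrow pilot bandwidth of Karunamuni and Zhang (2008). They make the pilot negligible by assuming an extra derivative and using a bandwidth of larger order than $h$. This is the closest earlier work. See also Pinkse and Schurter (2020) for the equivalent kernels of a related non-negative estimator.

(ii) *Optimal bias and variance.* Minimum variance boundary kernels (Gasser and Müller, 1979) and the minimax kernels of Cheng et al. (1997) are optimal among linear estimators. The bounds of Low (1995) and Derumigny and Schmidt-Hieber (2023) cover nonlinear estimators whose bias is controlled uniformly over a class.

(iii) *Statements for a fixed density.* Such statements can escape minimax bounds through superefficiency (Le Cam, 1953; Brown et al., 1997). In regular one-parameter models, Vovk (2009) showed that superefficiency at all large sample sizes is confined to countable sets.

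This work does not say what (1.1) can achieve with the best possible pilot. The estimator is nonlinear, and the published statement is made for each fixed $f$ separately. We answer the question for both readings of the claim that the variance of reflection is retained.

The first reading is that the variance is *no larger* than that of reflection. Theorem 2.1 describes all variance bounds attainable by pilots based on $[0,Lh]$, $L>2$. Theorem 2.2 solves the resulting extremal problem for the Epanechnikov kernel. The claim can be achieved exactly when $L\ge4.18\ldots$, and an explicit pilot achieves it under the original smoothness assumption.

The second reading is that the two variances are asymptotically *equal*, as in the published theorem. Theorem 2.3 shows that equality forces the pilot to be superefficient. Theorem 2.4 then identifies the sets of pairs $(f(0),d)$ on which equality can be guaranteed. These sets have Hausdorff dimension at most $3/2$, and this value is attained. Thus the published theorem cannot be repaired under its stated assumptions by changing the pilot.

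The results are stated in Section 2. Section 3 gives exact constants and examples, and Section 4 discusses the scope of the results. All proofs are in the Appendix.

## 2 Framework and Main Results

### 2.1 Preliminaries

Let $\mathcal F$ be the class of densities on $[0,\infty)$ that are twice continuously differentiable on some interval $[0,\delta]$ and have $f(0)>0$. Write $a=f(0)$, $b=f'(0)$ and $d=b/a$. We take $h=n^{-1/5}$, so that $(nh)^{-1}=h^4$. A constant factor in $h$ can be absorbed into the unit of length.

The kernel $K$ is a symmetric probability density, positive on $(-1,1)$, zero elsewhere, and continuously differentiable on $[-1,1]$. In particular it is Lipschitz on $\mathbb R$. The norm and inner product of $L^2(0,\infty)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For $0\le c\le1$ and $u\ge0$ put

$$R_c(u)=K(c+u)+K(c-u),\qquad \mu(c)=2\int_c^1(t-c)K(t)\,dt,\qquad V(c)=\|R_c\|^2.$$

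Then

$$\int_0^\infty R_c(u)\,du=1,\qquad \int_0^\infty uR_c(u)\,du=c+\mu(c).\tag{2.1}$$

Ordinary reflection has asymptotic variance $aV(c)/(nh)$ at $x=ch$.

At $x=ch$, $0\le c<1$, we use the transformations

$$g_j(y)=y+\tfrac12\kappa_j\,t\,y^2+\lambda_j\,t^2y^3,\qquad j=1,2,\tag{2.2}$$

where $t$ is the value substituted for $d$. The constants may depend on $c$. They are subject only to

$$\kappa_j^2\le12\lambda_j,\qquad \tfrac12\kappa_1\mu(c)+\kappa_2\{c+\tfrac12\mu(c)\}=\mu(c).\tag{2.3}$$

The first condition makes $g_j$ increasing, and the second removes the bias of order $h$. Karunamuni and Alberts take $\kappa_1=\kappa_2=\mu(c)/\{c+\mu(c)\}$. Zhang et al. take $\kappa_1=2$ and $\kappa_2=\lambda_2=0$.

Denote (1.1) with these transformations by $f_n(x;t)$. The *oracle* is $\tilde f_n(x)=f_n(x;d)$. By Lemma A.1, it has bias $O(h^2)$ and variance $\{aV(c)+o(1)\}/(nh)$ at $x=ch$.

### 2.2 Pilot Estimators of $d$

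A *pilot* is any sequence of statistics $\hat d=\hat d_n(X_1,\ldots,X_n)$, not depending on $c$, such that $h|\hat d|$ is bounded by a non-random sequence tending to 0. The corresponding density estimator is $\hat f_n(x)=f_n(x;\hat d)$. Every consistent estimator of $d$ becomes a pilot on truncation at $\pm h^{-1/2}$, and the truncation alters it with probability tending to 0.

A statistic *has window $L$* if it depends on the sample only through $\min(X_i,Lh)$, $i=1,\ldots,n$.

The simplest pilots come from the class

$$\mathcal P_L=\left\{\psi\in L^2[0,L):\ \int\psi(u)\,du=0,\ \int u\psi(u)\,du=1\right\},$$

whose members are extended by zero. For $\psi\in\mathcal P_L$ let

$$\hat a=\frac1{nh}\sum_{i=1}^n\left(4-\frac{6X_i}h\right)I[X_i<h],\qquad \hat b_\psi=\frac1{nh^2}\sum_{i=1}^n\psi\left(\frac{X_i}h\right).$$

Let $\hat d_\psi$ be $\hat b_\psi/\hat a$ truncated at $\pm h^{-1/2}$, with $\hat d_\psi=0$ if $\hat a\le0$. It has window $L$ when $L\ge1$. With this pilot, for every $f\in\mathcal F$ and $0\le c<1$,

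$$\begin{aligned}\mathrm E\hat f_n(ch)-\mathrm E\tilde f_n(ch)&=-\tfrac12h^2\mu(c)f''(0)\int u^2\psi(u)\,du+o(h^2),\\ nh\operatorname{Var}\hat f_n(ch)&\to a\,\|R_c-\mu(c)\psi\|^2.\end{aligned}\tag{2.4}$$

Karunamuni and Alberts use instead

$$\hat d=\{\log f_n^*(h_1)-\log f_n^*(0)\}/h_1.\tag{2.5}$$

Here $f_n^*(h_1)$ is the ordinary kernel estimate at $h_1$ with bandwidth $h_1$, plus $n^{-2}$. The quantity $f_n^*(0)$ is the larger of $n^{-2}$ and an endpoint kernel estimate with bandwidth $\nu h_1$, where $\nu$ is a constant. The endpoint kernel $K_{(0)}$ is bounded, is supported on $[-1,0]$, and has integral 1 and first moment 0. Put

$$\psi_0(u)=K(1-u)-\nu^{-1}K_{(0)}(-u/\nu).$$

The next result is a quantitative form, for this estimator, of the observation of Pinkse and Schurter (2019).

**Proposition 2.1.** *Let $f\in\mathcal F$ and $0\le c<1$, and let $\hat f_n$ use (2.5). If $h_1=o(h)$ and $nh_1^3\to\infty$, then*

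$$(h_1/h)^{3/2}\sqrt{nh}\,\{\hat f_n(ch)-f(ch)\}\to N\bigl(0,\,a\mu(c)^2\|\psi_0\|^2\bigr)$$

*in distribution, and $nh\operatorname{Var}\hat f_n(ch)\to\infty$. If $h_1=h$, then $\sqrt{nh}\{\hat f_n(ch)-f(ch)\}$ has a normal limit with variance $a\|R_c-\mu(c)\psi_0\|^2$.*

Theorem 2.1 of Karunamuni and Alberts assumes $h_1=o(h)$, so its variance formula is incorrect. The bound $\mathrm E|\hat d-d|^3=O(h_1^3)$ used in its proof omits a stochastic error in $\hat d$ of order $(nh_1^3)^{-1/2}$. We now consider all pilots.

### 2.3 Variance No Larger Than That of Reflection

Let $v:[0,1)\to[0,\infty)$. We say that a pilot *attains $v$* if, for every $f\in\mathcal F$ and every $0\le c<1$,

$$\mathrm E\hat f_n(ch)-f(ch)=O(h^2),\qquad \limsup_{n\to\infty}\,nh\operatorname{Var}\hat f_n(ch)\le f(0)\,v(c).\tag{2.6}$$

The constant in $O(h^2)$ and the speed of convergence may depend on $f$ and $c$ in any way.

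**Theorem 2.1.** *(i) Let $L>2$. Some pilot with window $L$ attains $v$ if and only if there is a $\psi\in\mathcal P_L$ such that*

$$\|R_c-\mu(c)\psi\|^2\le v(c)\qquad\text{for all }0\le c<1.\tag{2.7}$$

*In that case $\hat d_\psi$ attains $v$.*

*(ii) Let $L>0$, and let $T_n$ be any statistic with window $L$. Suppose that $\mathrm ET_n-f(0)=O(h^2)$ and $\limsup nh\operatorname{Var}T_n\le f(0)v_0$ for every $f\in\mathcal F$. Then $v_0\ge4/L$. For $L>2$, the value $4/L$ is achieved by $\hat f_n(0)$ with a suitable pilot of window $L$.*

Thus shrinkage, pretesting and other nonlinear devices cannot improve on the pilots $\hat d_\psi$ in the sense of (2.6). Neither can a different choice of transformations within (2.2) and (2.3), since they do not appear in (2.7).

For the Epanechnikov kernel $V(0)=6/5$, so at the single point $x=0$ the smallest sufficient window is $10/3$. One pilot has to serve the whole boundary region, and this requires more.

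**Theorem 2.2.** *Let $K(t)=\frac34(1-t^2)I[|t|\le1]$, and let $L^*=4.18\ldots$ be the largest real root of*

$$1173L^4-8320L^3+20160L^2-30720L+25600=0.\tag{2.8}$$

*Some pilot with window $L$ attains the reflection variance $V$ if and only if $L\ge L^*$. One such pilot is $\hat d_{\psi^*}$, where*

$$\psi^*(u)=\tfrac83\{R_0(u)+\beta R_1(u)-\gamma_0+\gamma_1u\},\qquad 0\le u<L^*,$$

*and, with $s=1/L^*$,*

$$\beta=\frac{4s-6s^2-\frac{33}{80}}{\frac35-4s+12s^2-12s^3},\qquad \gamma_0=4s+\beta(4s-6s^2),\qquad \gamma_1=6s^2+\beta(6s^2-12s^3).$$

*With this pilot the asymptotic variance equals that of reflection at $c=0$ and is strictly smaller for $0<c<1$.*

Numerically, $\beta\approx1.213$, $\gamma_0\approx1.700$ and $\gamma_1\approx0.560$.

### 2.4 Variance Equal to That of Reflection

We now place no restriction on the window. The published theorem implies that

$$\mathrm E\hat f_n(ch)-f(ch)=O(h^2)\quad\text{and}\quad nh\operatorname{Var}\hat f_n(ch)\to f(0)V(c)\qquad\text{for all }0\le c<1.\tag{2.9}$$

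At one value of $c$, the variance added by the pilot can be cancelled exactly by its covariance with the oracle. This happens at $c=0$ in Theorem 2.2. It cannot happen at all $c$ at once.

**Theorem 2.3.** *For any pilot and any $f\in\mathcal F$, (2.9) holds if and only if $\mathrm E\hat d-d=O(h)$ and $\operatorname{Var}\hat d=o(h^2)$.*

The usual rate for estimating $d$ under two derivatives is $h$, so this is a requirement of superefficiency. To say where it can be met, let $\mathbb H=(0,\infty)\times\mathbb R$. For $S\subset\mathbb H$, let $\mathcal F(S)$ consist of all $f\in\mathcal F$ with $(a,d)\in S$.

Call $S$ *thin* if it is covered by the graphs of countably many functions $\phi_k$ with the following two properties:

(i) $\phi_k$ is defined on a compact subset of $(0,\infty)$ and is Hölder continuous with exponent $1/2$;

(ii) whenever $(a,\phi_k(a))\in S$, we have $\phi_k(a')-\phi_k(a)=o(|a'-a|^{1/2})$ as $a'\to a$ in the domain of $\phi_k$.

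**Theorem 2.4.** *For any $S\subset\mathbb H$ the following are equivalent.*

*(a) Some pilot satisfies (2.9) for every $f\in\mathcal F(S)$.*

*(b) Some statistic $T_n$, of any form, satisfies $T_n-\tilde f_n(0)=o_P(h^2)$ for every $f\in\mathcal F(S)$.*

*(c) Some pilot with window 1 satisfies $\mathrm E\{\hat f_n(ch)-\tilde f_n(ch)\}^2=o(h^4)$ for every $f\in\mathcal F(S)$ and $0\le c<1$.*

*(d) $S$ is thin.*

*Every thin set has Hausdorff dimension at most $3/2$, and some thin set has dimension $3/2$. In particular, no pilot satisfies (2.9) for every $f\in\mathcal F$.*

The exponent $1/2$ arises because $a$ can be estimated to within $O(h^2)$, while $d$ is needed to within $o(h)$.

## 3 Examples and Discussion

Take the kernels used in the simulations of Karunamuni and Alberts: the Epanechnikov kernel, $K_{(0)}(t)=12(1+t)(t+\frac12)$ on $[-1,0]$, and $\nu=2$. Then $\psi_0(u)=\frac34(2-u)(3u-2)$ on $[0,2]$. Integration gives

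$$\mu(0)=\tfrac38,\qquad \|\psi_0\|^2=\tfrac{12}5,\qquad \langle R_0,\psi_0\rangle=-\tfrac65.$$

Table 1 shows the resulting constants. For the estimator (2.5) they are read from the limit laws in Proposition 2.1.

**Table 1:** Asymptotic variance at $x=0$, in units of $f(0)/(nh)$

| Estimator | Variance |
|---|---|
| Ordinary reflection, or the oracle | $6/5$ |
| (2.5) with $h_1=o(h)$, $nh_1^3\to\infty$ | $\frac{27}{80}(h/h_1)^3$ |
| (2.5) with $h_1=h$ | $39/16$ |
| Endpoint kernel $K_{(0)}$ with bandwidth $2h$ | $12/5$ |
| Bound of Theorem 2.1(ii) for window 2 | $2$ |
| Pilot of Theorem 2.2 | $6/5$ |

Even with $h_1=h$, the variance is more than twice the published value, and it slightly exceeds that of the endpoint kernel. The simulations used $h_1=hn^{-1/100}$, so the divergence in the second row is only of order $n^{3/100}$.

The pilot of Theorem 2.2 pays for its variance through the bias constant. At $x=0$ the coefficient of $\frac12h^2f''(0)$ in the bias is $\int u^2\{R_0(u)-\frac38\psi^*(u)\}\,du\approx-2.8$, against $0.2$ for the oracle. We therefore make no claim that it improves the mean squared error.

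A countable union of graphs of functions with Hölder exponents above $1/2$ is thin. The shoulder condition $d=0$ of line transect sampling gives a thin set. So does any scale family, since $d$ is then proportional to $a$. By Theorem 2.4, a single pilot can reproduce the oracle under countably many such relations at once. By contrast, a vertical segment $\{a\}\times[d_1,d_2]$ with $d_1<d_2$ is not thin, so knowing $f(0)$ exactly does not suffice.

## 4 Final Remarks

Generalized reflection can have second-order bias without exceeding the variance of reflection. For the Epanechnikov kernel, its pilot must then look more than twice as far from the endpoint as the interval $[0,2h]$ used by reflection itself. Exceeding the oracle's precision in this way is possible for all of $\mathcal F$, while reproducing the oracle is possible only on thin sets.

The two kinds of lower bound depend on smoothness differently. Those of Theorems 2.1 and 2.2 use only densities that are linear near 0, so assuming more derivatives does not weaken them. Theorem 2.4 uses the whole class of twice continuously differentiable densities, which is why it is consistent with the repair of Pinkse and Schurter (2019). All statements are for fixed $c$, and the constant $L^*$ refers to one pilot shared by all $c$, as in the original method.

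## A Appendix

For a random variable $Y$ write $\|Y\|_2=(\mathrm EY^2)^{1/2}$, and let $o_2(1)$ denote a term that tends to 0 in this norm. For a pilot put $D_n=(\hat d-d)/h$. For square integrable $g$ of bounded support put

$$\xi_n(g)=(nh)^{-1/2}\sum_{i=1}^n\{g(X_i/h)-\mathrm Eg(X_i/h)\}.$$

A change of variables gives

$$\operatorname{Cov}\{\xi_n(g),\xi_n(\bar g)\}=a\langle g,\bar g\rangle+O(h)\|g\|\|\bar g\|,\tag{A.1}$$

uniformly over $g,\bar g$ supported in a fixed bounded interval.

Call a sequence of events *rare* if their probabilities decrease faster than every power of $n$. If $g$ is also bounded, Bernstein's inequality shows that, for each $\varepsilon>0$,

$$\left\{\Bigl|\frac1{nh}\sum_{i=1}^n g(X_i/h)-a\int g\Bigr|>\varepsilon\right\}\quad\text{is rare.}\tag{A.2}$$

**Lemma A.1.** *Let $f\in\mathcal F$ and $0\le c<1$. There is a constant $B_f(c)$ such that*

$$h^{-2}\{\tilde f_n(ch)-f(ch)\}=B_f(c)+\xi_n(R_c)+o_2(1).\tag{A.3}$$

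*For any pilot,*

$$h^{-2}\{\hat f_n(ch)-\tilde f_n(ch)\}=-D_n\{a\mu(c)+\rho_n\},\tag{A.4}$$

*where $\rho_n\to0$ in probability and $\|D_n\rho_n\|_2=o(1+\|D_n\|_2)$.*

*Proof.* Put

$$G_j(s,u)=u+\tfrac12\kappa_jsu^2+\lambda_js^2u^3,\qquad W(s,u)=K(c+G_1(s,u))+K(c-G_2(s,u)).$$

Then $f_n(ch;t)=(nh)^{-1}\sum W(ht,X_i/h)$. By (2.3), $G_j(s,u)\ge u/4$, so $W(s,u)=0$ for $u>8$.

We have $\mathrm E\tilde f_n(ch)=\int_0^\infty W(hd,u)f(hu)\,du$. In the $j$th term substitute $y=G_j(hd,u)$. Uniformly for bounded $y$,

$$u=y-\tfrac12\kappa_jhd\,y^2+(\tfrac12\kappa_j^2-\lambda_j)h^2d^2y^3+O(h^3),$$

and this expansion may be differentiated in $y$. Hence

$$f(hu)\frac{du}{dy}=a+hb(1-\kappa_j)y+\frac{h^2y^2}2\bigl\{f''(0)-3ad^2(2\lambda_j+\kappa_j-\kappa_j^2)\bigr\}+o(h^2).$$

Integrate over $y\ge0$ against $K(c+y)$ for $j=1$ and against $K(c-y)$ for $j=2$, and add. The constant terms give $a$. The first moments of the two weights are $\frac12\mu(c)$ and $c+\frac12\mu(c)$, so by (2.3) the linear terms give $hbc$. Therefore $h^{-2}\{\mathrm E\tilde f_n(ch)-f(ch)\}$ converges to a constant $B_f(c)$. The centred part of the left side of (A.3) is $\xi_n(W(hd,\cdot))$, and $W(hd,\cdot)\to R_c$ uniformly. Now (A.1) gives (A.3).

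For $u\ne1\pm c$, the function $W(\cdot,u)$ is continuously differentiable near $s=0$, with derivative at 0 equal to

$$\dot W(u)=\tfrac12u^2\{\kappa_1K'(c+u)-\kappa_2K'(c-u)\}.$$

Integration by parts and (2.3) give $\int\dot W=-\mu(c)$. For $0<\eta\le1$ define

$$\omega_\eta(u)=\sup_{|s|,|s'|\le\eta,\ s\ne s'}\left|\frac{W(s,u)-W(s',u)}{s-s'}-\dot W(u)\right|.$$

These functions are uniformly bounded because $K$ is Lipschitz. They vanish for $u>8$ and tend to 0 almost everywhere as $\eta\to0$. Thus $\int\omega_\eta\to0$.

Define $\rho_n$ by (A.4), with $\rho_n=0$ when $\hat d=d$. For fixed $\eta$ and all large $n$, both $h|\hat d|$ and $h|d|$ are at most $\eta$. Then

$$|\rho_n|\le\Bigl|\frac1{nh}\sum\dot W(X_i/h)+a\mu(c)\Bigr|+\frac1{nh}\sum\omega_\eta(X_i/h).$$

By (A.2), $\{|\rho_n|>\varepsilon\}$ is rare for every $\varepsilon>0$. Since $|D_n\rho_n|$ has a non-random bound of order $h^{-3}$, it follows that $\|D_n\rho_n\|_2\le\varepsilon\|D_n\|_2+o(1)$. ∎

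We shall use two consequences repeatedly. First, if $\hat f_n(0)$ has mean squared error $O(h^4)$, then $\|D_n\|_2=O(1)$. Second, if $\|D_n\|_2=O(1)$, then for each $0\le c<1$,

$$h^{-2}\{\hat f_n(ch)-f(ch)\}=B_f(c)+\xi_n(R_c)-a\mu(c)D_n+o_2(1).\tag{A.5}$$

**Proof of (2.4):**

Taylor expansion and (A.1) give $\|\hat a-a\|_2=O(h^2)$ and

$$U_n:=(\hat b_\psi-b)/h=\xi_n(\psi)+\tfrac12f''(0)\int u^2\psi(u)\,du+o(1).$$

The variables $U_n^2$ are uniformly integrable for large $n$. For bounded $\psi$ this holds because the fourth moments of $\xi_n(\psi)$ are bounded. The general case follows by approximating $\psi$ in $L^2$ and using (A.1).

Outside the rare event $\{\hat a<a/2\}$,

$$\frac{\hat b_\psi/\hat a-d}h=\frac{U_n}{\hat a}-\frac{d(\hat a-a)}{h\hat a}.$$

Truncation occurs with probability tending to 0, and for large $n$ it can only reduce the error. Hence $D_n-U_n/a\to0$ in probability and $D_n^2$ is uniformly integrable. So $D_n=U_n/a+o_2(1)$, and (2.4) follows from (A.3) and (A.5). ∎

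**Proof of Proposition 2.1:**

The two kernel estimates in (2.5) have biases of the form $Ch_1^2+o(h_1^2)$ and fluctuations of order $(nh_1)^{-1/2}$. The safeguards $n^{-2}$ are negligible. Expanding the logarithms gives, for a constant $C_f$,

$$\hat d-d=\frac1{anh_1^2}\sum_{i=1}^n\{\psi_0(X_i/h_1)-\mathrm E\psi_0(X_i/h_1)\}+C_fh_1+o(h_1)+o_P\bigl((nh_1^3)^{-1/2}\bigr).$$

In particular $\hat d$ is consistent, so we may truncate it and apply Lemma A.1 without changing any limit law.

If $h_1=o(h)$, then $nh_1^5\to0$, and Lyapunov's theorem gives $(nh_1^3)^{1/2}(\hat d-d)\to N(0,\|\psi_0\|^2/a)$. The left side equals $(h_1/h)^{3/2}D_n$, so the stated limit follows from (A.3) and (A.4). The limit is non-degenerate because $\int u\psi_0(u)\,du=1$. Variance is lower semicontinuous under convergence in distribution, so $nh\operatorname{Var}\hat f_n(ch)\to\infty$.

If $h_1=h$, the same expansions show that $h^{-2}\{\hat f_n(ch)-f(ch)\}$ is a constant plus $\xi_n(R_c-\mu(c)\psi_0)+o_P(1)$. ∎

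For Theorem 2.1 we need to extract a kernel from an arbitrary statistic. The next lemma does this by projecting on sums, as in Hájek (1968), and averaging the score identity over the parameter, as in the van Trees inequality (Gill and Levit, 1995). Baire's theorem supplies the uniformity that has not been assumed.

**Lemma A.2.** *Suppose that $T_n$ has window $L$ for all large $n$, and that $\mathrm E\{T_n-f(0)\}^2=O(h^4)$ for every $f\in\mathcal F$. Then there are a non-degenerate compact rectangle $J$, densities $f_p\in\mathcal F$ with $(f_p(0),f_p'(0))=p=(a,b)\in J$, and, for large $n$, functions $\Psi_{n,p}\in L^2[0,L)$ such that*

$$\operatorname{Cov}_p\{h^{-2}T_n,\xi_n(g)\}=a\langle\Psi_{n,p},g\rangle\qquad\text{for all }g\in L^2[0,L).\tag{A.6}$$

*These functions are continuous in $p$ and uniformly bounded in norm. Their averages $\bar\Psi_n$ over $p\in J$ converge weakly, along a subsequence, to a function $\Psi$ with*

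$$\int\Psi(u)\,du=1,\qquad \int u\Psi(u)\,du=0.\tag{A.7}$$

*Proof.* For $p\in[1,2]\times[0,1]$ let $f_p$ be a smooth positive density equal to $a+bx$ on $[0,\frac14]$. When $Lh<\frac14$, the variable $\min(X_i,Lh)$ has density $a+bx$ on $[0,Lh)$ and an atom of mass $\pi_p=1-aLh-\frac12b(Lh)^2$ at $Lh$.

For fixed $n$, the likelihood ratios in this family are bounded and smooth in $p$, uniformly in the data. Hence, for large $n$, $\mathrm E_p(T_n-a)^2$ is finite and continuous in $p$. The closed sets

$$\{p:\ \mathrm E_p(T_n-a)^2\le Mh^4\ \text{for all }n\ge M\},$$

with $M$ ranging over the large integers, cover $[1,2]\times[0,1]$. By Baire's theorem one of them contains a non-degenerate rectangle $J$.

For $p\in J$, the left side of (A.6) is a linear functional of $g$ whose norm is bounded uniformly in $n$ and $p$. This defines $\Psi_{n,p}$. Continuity in $p$ follows from that of the likelihood ratios.

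The scores of the censored sample for $a$ and $b$ are $h^{-2}\xi_n(q_0)$ and $h^{-1}\xi_n(q_1)$, where, on $[0,L)$,

$$q_0(u)=\frac1{a+bhu}+\frac{Lh}{\pi_p}=\frac1a+O(h),\qquad q_1(u)=\frac u{a+bhu}+\frac{L^2h}{2\pi_p}=\frac ua+O(h).$$

By (A.6), uniformly on $J$,

$$\frac{\partial}{\partial a}\mathrm E_pT_n=\int\Psi_{n,p}+O(h),\qquad \frac1h\frac{\partial}{\partial b}\mathrm E_pT_n=\int u\Psi_{n,p}+O(h).$$

Also $\mathrm E_pT_n=a+O(h^2)$ uniformly on $J$. By the fundamental theorem of calculus, the averages of the two left sides over $J$ are $1+O(h^2)$ and $O(h)$. Thus $\int\bar\Psi_n\to1$ and $\int u\bar\Psi_n\to0$. Weak compactness completes the proof. ∎

Note that the projection of any $\Psi$ satisfying (A.7) onto the linear functions on $[0,L)$ is

$$\ell(u)=\frac4L-\frac{6u}{L^2},\qquad\text{with }\|\ell\|^2=\frac4L.\tag{A.8}$$

**Proof of Theorem 2.1:**

(i) Sufficiency follows from (2.4). Conversely, let a pilot with window $L$ attain $v$. Since $h|\hat d|\to0$ uniformly and $G_j$ is increasing in $u$, observations beyond $Lh$ do not enter the sum defining $\hat f_n(0)$ for large $n$. So Lemma A.2 applies to $T_n=\hat f_n(0)$.

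Fix $c$ and put $\tau=\mu(c)/\mu(0)$. Eliminating $D_n$ between (A.5) at $c$ and (A.5) at 0 gives, under each $f_p$,

$$h^{-2}\hat f_n(ch)=\text{a non-random term}+\tau h^{-2}T_n+\xi_n(R_c-\tau R_0)+o_2(1).$$

Let $g_{n,p}=R_c-\tau(R_0-\Psi_{n,p})$, which lies in $L^2[0,L)$ because $L>2$. By (A.1) and (A.6),

$$\operatorname{Cov}_p\{h^{-2}\hat f_n(ch),\xi_n(g_{n,p})\}=a\|g_{n,p}\|^2+o(1).$$

The Cauchy–Schwarz inequality and (2.6) now give $\limsup\|g_{n,p}\|^2\le v(c)$ for each $p\in J$. These norms are uniformly bounded. Jensen's inequality and the reverse Fatou lemma therefore yield

$$\limsup_{n\to\infty}\|R_c-\tau(R_0-\bar\Psi_n)\|^2\le v(c).$$

The bound passes to the weak limit $\Psi$, which does not depend on $c$. By (2.1) and (A.7), $\psi=(R_0-\Psi)/\mu(0)$ belongs to $\mathcal P_L$, and it satisfies (2.7).

(ii) Apply Lemma A.2 to $T_n$ and take $g=\Psi_{n,p}$ in (A.6). The same steps give $\|\Psi\|^2\le v_0$, so $v_0\ge4/L$ by (A.8). For attainment use $\psi=(R_0-\ell)/\mu(0)$ in (2.4). ∎

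**Proof of Theorem 2.2:**

For the Epanechnikov kernel, the convolution $\bar K=K*K$ is even, and

$$\bar K(x)=\tfrac3{160}(32-40x^2+20x^3-x^5),\qquad 0\le x\le2.$$

Moreover $\langle R_c,R_{c'}\rangle=\bar K(c-c')+\bar K(c+c')$. In particular,

$$\|R_0\|^2=\tfrac65,\qquad \|R_1\|^2=\tfrac35,\qquad \langle R_0,R_1\rangle=\tfrac{33}{80}.$$

Let $4\le L\le4.2$ and $s=1/L$. By (2.1), the projection of $R_1$ onto the linear functions on $[0,L)$ is $(4s-6s^2)-(6s^2-12s^3)u$. Let $U$ be $R_1$ minus this projection, and set

$$w=\|U\|^2=\tfrac35-4s+12s^2-12s^3,\qquad e=\langle R_1,\ell-R_0\rangle=4s-6s^2-\tfrac{33}{80}.$$

Both are monotone in $s$ on this range, and $0.16<w<0.17$ and $0.19<e<0.22$ there. Multiplying out gives

$$(\tfrac65-4s)w-e^2=\tfrac3{6400}Q(s),\qquad Q(s)=1173-8320s+20160s^2-30720s^3+25600s^4.\tag{A.9}$$

On $[0,\frac14]$ we have $40320s-92160s^2\le4410$ and $102400s^3\le1600$, so $Q'<0$. Also $Q(1/4.18)<0<Q(1/4.19)$. Hence (2.8) has exactly one root $L^*$ in $[4,\infty)$, and $4.18<L^*<4.19$.

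*Necessity.* Suppose that $V$ is attained with a window $L<L^*$. Enlarging the window, we may assume $L\ge4$. Take $\psi$ from Theorem 2.1 and put $\Psi=R_0-\mu(0)\psi$, which satisfies (A.7).

At $c=0$, (2.7) says that $\|\Psi\|^2\le\frac65$. For general $c<1$ it says that $2\langle R_c,\psi\rangle\ge\mu(c)\|\psi\|^2$. Letting $c\to1$ gives $\langle R_1,R_0-\Psi\rangle\ge0$. Since $\Psi-\ell$ is orthogonal to the linear functions,

$$\langle U,\Psi-\ell\rangle=\langle R_1,\Psi-\ell\rangle\le-e.$$

Therefore

$$\|\Psi\|^2=\|\ell\|^2+\|\Psi-\ell\|^2\ge4s+e^2/w.$$

The right side exceeds $\frac65$ by (A.9), because $Q(s)<0$. This is a contradiction.

*Sufficiency.* Let $L=L^*$ and $\beta=e/w$, so that $1<\beta<3$. Put

$$\Psi=\ell-\beta U=\gamma_0-\gamma_1u-\beta R_1\quad\text{on }[0,L^*),\qquad \Phi=R_0-\Psi=\mu(0)\psi^*.$$

Then $\Psi$ satisfies (A.7), so $\psi^*\in\mathcal P_{L^*}$. Also $\langle R_1,\Phi\rangle=-e+\beta w=0$, and $\|\Psi\|^2=4s+e^2/w=\frac65$ by (A.9). By (2.1),

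$$\langle R_c,\Phi\rangle=N(c)+\gamma_1\mu(c),\qquad N(c)=2\bar K(c)+\beta\{\bar K(1-c)+\bar K(1+c)\}-\gamma_0+\gamma_1c.$$

Thus $N(1)=0$. Furthermore,

$$\tfrac65=\langle\Psi,\gamma_0-\gamma_1u-\beta R_1\rangle=\gamma_0-\tfrac{33}{80}\beta,$$

which says that $N(0)=0$. On $[0,1]$,

$$N''(c)=\tfrac34\{-4+\beta+6c-3\beta c^2-c^3\}\le\tfrac34\{-4+\beta+3/\beta\}<0.$$

Hence $N>0$ on $(0,1)$.

Finally, $\|R_0-\Phi\|=\|R_0\|$ gives $\|\Phi\|^2=2\langle R_0,\Phi\rangle=2\gamma_1\mu(0)$. With $\tau=\mu(c)/\mu(0)$ we obtain

$$\|R_c-\mu(c)\psi^*\|^2=V(c)-2\tau\{N(c)+\gamma_1\mu(c)\}+2\tau^2\gamma_1\mu(0)=V(c)-2\tau N(c).$$

Together with (2.4), this proves the remaining assertions. ∎

**Proof of Theorem 2.3:**

Either condition implies $\|D_n\|_2=O(1)$, so (A.5) is available. If $\operatorname{Var}D_n\to0$, it gives (2.9) at once.

Conversely, assume (2.9). Taking variances in (A.5) and dividing by $a\mu(c)$ gives, for each $c<1$,

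$$a\mu(c)\operatorname{Var}D_n=2\operatorname{Cov}\{\xi_n(R_c),D_n\}+o(1).$$

Subtract this from the same relation at $c=0$, and put $\sigma^2=\limsup\operatorname{Var}D_n<\infty$. By (A.1),

$$a\{\mu(0)-\mu(c)\}\sigma^2\le2\sqrt a\,\sigma\,\|R_c-R_0\|.\tag{A.10}$$

As $c\downarrow0$, we have $\{\mu(0)-\mu(c)\}/c\to2\int_0^1K=1$. On the other hand,

$$\{R_c(u)-R_0(u)\}/c=\{K(u+c)+K(u-c)-2K(u)\}/c$$

is bounded, vanishes for $u>2$, and tends to 0 for $u\ne1$. So $\|R_c-R_0\|=o(c)$, and (A.10) forces $\sigma=0$. ∎

**Proof of Theorem 2.4:**

By (A.3), (c) implies (a) and (b). We show that each of (a) and (b) implies (d), and that (d) implies (c).

*Step 1: reduction.* Each of (a) and (b) yields a pilot with the following property:

$$\text{for each }f\in\mathcal F(S)\text{ there is }M_f<\infty\text{ with }\mathrm P_f(|\hat d-d|>M_fh)\to0.\tag{A.11}$$

Under (a), this follows from Theorem 2.3 and Chebyshev's inequality.

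Under (b), let $\hat d$ be the smallest minimizer of the continuous function $t\mapsto|f_n(0;t)-T_n|$ on $|t|\le h^{-1/2}$. For large $n$ this interval contains $d$, so

$$|\hat f_n(0)-\tilde f_n(0)|\le2|T_n-\tilde f_n(0)|=o_P(h^2).$$

By (A.4), $D_n\to0$ in probability.

*Step 2: countably many uniform pieces.* Let $J\subset\mathbb H$ be a compact rectangle with rational vertices. For $p=(a,d)\in J$ and $r$ in the closed unit ball $\mathcal B$ of $C[0,\delta]$, put

$$P_{p,r}(x)=a+adx+\int_0^x(x-y)r(y)\,dy.$$

Choose $\delta=\delta(J)$ so small that $a/2\le P_{p,r}\le2a$ on $[0,\delta]$ and $4a\delta\le1$ for all such $p$ and $r$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to 1 on $[0,\delta/2]$ and to 0 from $\delta$ onwards. Let $q$ be a smooth density that is zero on $[0,\delta/2]$ and positive afterwards. Then

$$f_{p,r}=\chi P_{p,r}+\Bigl(1-\int\chi P_{p,r}\Bigr)q$$

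is a positive density, twice continuously differentiable on $[0,\infty)$, with boundary pair $p$. It depends continuously on $r$ in $L^1$.

Fix a countable dense subset of $\mathcal B$. For $r_0$ in this subset and an integer $M$ with $\|r_0\|_\infty+1/M\le1$, let $A(J,r_0,M)$ be the set of $p=(a,d)\in J$ such that

$$\mathrm P_{f_{p,r}}(|\hat d-d|\le Mh)\ge\tfrac34\qquad\text{whenever }n\ge M\text{ and }\|r-r_0\|_\infty\le1/M.\tag{A.12}$$

These countably many sets cover $S$. Indeed, for $p\in S\cap J$, (A.11) shows that the closed sets

$$\{r\in\mathcal B:\ \mathrm P_{f_{p,r}}(|\hat d-d|\le jh)\ge\tfrac34\text{ for all }n\ge j\},\qquad j=1,2,\ldots,$$

cover $\mathcal B$. By Baire's theorem one of them contains a ball, which gives (A.12) for suitable $r_0$ and $M\ge j$.

*Step 3: each piece is flat at the points of $S$.* Let $A=A(J,r_0,M)$, $p=(a,d)\in S\cap J$ and $\varepsilon>0$. We claim that

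$$|d'-d|\le\varepsilon|a'-a|^{1/2}\qquad\text{for all }(a',d')\in A\text{ sufficiently near }p.\tag{A.13}$$

The argument uses a two-point comparison of the kind in Brown and Low (1996). As in Vovk (2009), the sample size is matched to the distance between the two points.

If (A.13) fails, there are $p_m=(a_m,d_m)\in A$ tending to $p$ with $|d_m-d|>\varepsilon|a_m-a|^{1/2}$. Let $f=f_{p,r_0}$, which lies in $\mathcal F(S)$. Let $n=n_m$ be the least integer for which

$$(M+M_f+1)h\le|d_m-d|.$$

Then $n_m\to\infty$ and $|d_m-d|=O(h)$. Consequently

$$\Delta_0:=a_m-a=O(h^2),\qquad \Delta_1:=a_md_m-ad=O(h).$$

Choose smooth functions $\zeta_0,\zeta_1$ on $[0,\infty)$ that vanish beyond 1, have integral zero, and satisfy $\zeta_0(0)=\zeta_1'(0)=1$ and $\zeta_0'(0)=\zeta_1(0)=0$. For a constant $\Lambda\ge1$ put

$$z_m(x)=\Delta_0\,\zeta_0\Bigl(\frac x{\Lambda h}\Bigr)+\Delta_1\Lambda h\,\zeta_1\Bigl(\frac x{\Lambda h}\Bigr).$$

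Then $\|z_m''\|_\infty\le C/\Lambda$, with $C$ independent of $m$ and $\Lambda$. Fix $\Lambda\ge CM$. Since $z_m$ has integral zero and is supported in $[0,\Lambda h]$, for large $m$ we have

$$f+z_m=f_{p_m,\,r_0+z_m''}.$$

By (A.12), the event $E_m=\{|\hat d-d_m|\le Mh\}$ has probability at least $\frac34$ under $f+z_m$. On $E_m$ we have $|\hat d-d|\ge(M_f+1)h$, so $\mathrm P_f(E_m)\to0$ by (A.11). However, $n\int z_m^2/f=O(nh^5)=O(1)$. The Cauchy–Schwarz inequality then gives

$$\tfrac9{16}\le\mathrm P_{f+z_m}(E_m)^2\le\Bigl(1+\int z_m^2/f\Bigr)^n\mathrm P_f(E_m)\to0.$$

This contradiction proves (A.13).

*Step 4: $S$ is thin.* Let $A_j$ be the set of $p\in S\cap A$ for which (A.13) holds with $\varepsilon=1$ at all points of $A$ within distance $1/j$ of $p$. By Step 3, the sets $A_j$ cover $S\cap A$. Cut each $A_j$ into finitely many parts of diameter less than $1/j$.

Any two points of one part satisfy $|d'-d|\le|a'-a|^{1/2}$, and so do any two points of its closure. This closure is therefore the graph of a function on a compact set with Hölder exponent $1/2$. Inequality (A.13) extends from $A$ to its closure, at every point of $S\cap J$. This gives property (ii) in the definition of a thin set, and (d) follows.

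*Step 5: (d) implies (c).* We use an estimator of Hodges type (see Le Cam, 1953). Let $\hat b=\hat b_\psi$ with $\psi(u)=(12u-6)I[u<1]$. Let $\Gamma_k$ be the compact set of points $(a',a'\phi_k(a'))$, with $a'$ in the domain of $\phi_k$.

Let $\hat k$ be the least $k$ for which $(\hat a,\hat b)$ is within distance $h^{1/2}$ of $\Gamma_k$. Let $\check a$ be the point of the domain of $\phi_{\hat k}$ nearest to $\hat a$, taking the smaller one in case of a tie. Define $\hat d$ to be $\phi_{\hat k}(\check a)$ truncated at $\pm h^{-1/2}$, and put $\hat d=0$ if no such $k$ exists. This is a pilot with window 1.

Let $f\in\mathcal F(S)$, and let $k$ be the least index with $(a,b)\in\Gamma_k$. Both $\hat a$ and $\hat b$ have bias $O(h)$, variance $O(h^2)$ and summands of size $O(h^3)$. By Bernstein's inequality, $(\hat a,\hat b)$ is within $h^{1/2}$ of $(a,b)$ outside a rare event.

The sets $\Gamma_1,\ldots,\Gamma_{k-1}$ are at positive distance from $(a,b)$. So for large $n$, outside the rare event, we have $\hat k=k$ and

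$$|\check a-a|\le2|\hat a-a|\le2h^{1/2}.$$

Property (ii) then gives $(\hat d-d)^2\le\varepsilon_n|\hat a-a|$ for a non-random sequence $\varepsilon_n\to0$. Since $\mathrm E|\hat a-a|=O(h^2)$, we obtain $\|D_n\|_2\to0$. Now (c) follows from (A.4).

*Step 6: dimension.* The graph of a function with Hölder exponent $1/2$ on a bounded set can be covered by $O(\varepsilon^{-3/2})$ squares of side $\varepsilon$. Hence a thin set has Hausdorff dimension at most $3/2$, and $\mathbb H$ is not thin.

For each $\theta\in(0,1)$ there is a function on $[1,2]$ with Hölder exponent $\theta$ whose graph has Hausdorff dimension $2-\theta$ (Besicovitch and Ursell, 1937). The union of such graphs along a sequence $\theta_k>1/2$ decreasing to $1/2$ is thin and has dimension $3/2$. ∎
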